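# Later records as shadow variables: exact identification and efficiency for longitudinal causal effects under self-censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In electronic health records, covariates and outcomes are recorded only at visits, and the chance of a visit depends on the values that would be recorded. Díaz (2026) identified effects of longitudinal modified treatment policies in this setting under a sufficient range condition, using the preceding treatment as a shadow variable. We replace that condition by a necessary and sufficient one. Suppose that adjustment requires the full latent history and that a visit can leave treatment unchanged. Then the data restrict the visit probabilities through exactly one linear equation per time point, in which the patient's entire later record acts as a shadow variable. This gives the sharp identified set. With finite state spaces and more covariate levels than treatments, the earlier condition fails for almost every law. Yet for almost every law, all counterfactual means before the last follow-up time are identified, even if treatment affects visits directly. For the full-memory model we also derive the tangent space and the efficient influence function, which were left open, and an estimator that attains the bound under product-rate conditions.

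## 1 Introduction

Longitudinal records from routine care are a major source of evidence on time-varying treatments. The g-formula (Robins, 1986) and its extension to modified treatment policies (Díaz et al., 2023) require the confounders and outcomes to be recorded. In routine care they are recorded when a patient comes in, and patients come in because of their health.

Díaz (2026) models this dependence explicitly. His identification results (his Theorems 2 and 4) assume that the preceding treatment does not directly affect the next visit, and that a certain loading lies in the range of an adjoint operator. A binary treatment supplies only two equations per history, and he notes that the range condition is then restrictive. His gradients (his Theorems 3 and 5) are not claimed to be efficient.

Our results are closest to two lines of work. The first concerns a single missing variable with a shadow variable (D'Haultfœuille, 2010). W. Li et al. (2023), building on Severini and Tripathi (2012), characterize identification of a mean by the closure of an adjoint range. Chen et al. (2026) give bounds when identification fails.

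The second line uses later or partially observed variables as shadow variables, an idea we take from it. Yang et al. (2019) use the outcome for missing confounders, and Y. Li et al. (2023) use other incomplete outcomes. Ma et al. (2003) study binary longitudinal outcomes, and Wang et al. (2026) study two waves. Wei et al. (2026) use the next state for a missing reward and suggest using longer futures. Sun et al. (2023) assume future-independent missingness for treatment regimes, together with instruments or sensitivity parameters. These papers do not determine the identified set when confounders are missing in arbitrary patterns and visits govern treatment.

We add four things.

1. We find every visit mechanism compatible with the observed law in the full-history model. The \(2^\tau\) visit patterns reduce to \(\tau\) separate linear equations (Theorem 1).
2. We give a necessary and sufficient condition for point identification. With full memory it can be checked at a single solution of these equations (Theorem 2).
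3. We show that this can enlarge the set of laws known to identify the target from a null set to a set of full measure, while dropping the exclusion restriction on treatment (Theorem 3).
4. We find all gradients and the efficient one (Theorem 4). The earlier gradient can be arbitrarily inefficient.

Section 3 shows that the earlier observed-history theorem is sharp up to a closure. Section 4 contains the main results, and Section 5 treats nuisance estimation. Proofs are in the appendices.

## 2 Observed data and causal model

At times \(s=1,\dots,\tau+1\) there are covariates \(C_s\), a visit indicator \(R_s\) and a treatment \(A_s\), generated in that order. Each is a function of the preceding variables and of an error, \(U_{C,s}\), \(U_{R,s}\) or \(U_{A,s}\). All spaces are standard Borel, \(R_1=1\), and \(A_{\tau+1}\) is a constant.

Let \(L_s=C_s\) if \(R_s=1\), and let \(L_s\) be a missing-value symbol otherwise. We observe \(O=(L_1,A_1,\dots,A_\tau,L_{\tau+1})\sim P\). Write

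\[
X_s=(C_1,A_1,\dots,C_{s-1},A_{s-1}),\qquad F_s=(X_s,C_s),\qquad J_s=\prod_{j\le s}R_j,
\]

\[
H_s=(L_1,A_1,\dots,A_{s-1},L_s),\qquad W_s=(L_{s+1},A_{s+1},\dots,L_{\tau+1}).
\]

Thus \(F_s\) is the full history, \(H_s\) the observed history and \(W_s\) the later record. We set \(J_0=1\) and \(\bar R_s=(R_1,\dots,R_s)\), and \(W_{\tau+1}\) is empty.

Fix \(t\le\tau\) and a bounded outcome \(Y=y(C_{t+1})\). The target \(\theta=\theta_{t+1}\) is the mean of \(Y\) under a policy that modifies \(A_1,\dots,A_t\) and does not intervene on visits. Its *identified set* is the set of its values over all causal models that satisfy the stated assumptions and generate \(P\).

## 3 Causal effects under observed-history adjustment

In this section the errors are mutually independent and \(A_s\) is a function of \((H_s,U_{A,s})\). The policy assigns \(d_s(A_s,H_s)\), whose law given \(H_s\) has density \(\omega_s\) with respect to that of \(A_s\). Then \(\theta=E(\Omega_tY)\) with \(\Omega_t=\prod_{s\le t}\omega_s\). As in Díaz (2026), the probability that \(R_{t+1}=1\) given \((H_t,A_t,C_{t+1})\) is positive and free of \(A_t\).

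**Proposition 1 (Sharpness under observed-history adjustment).** *The identified set is*

\[
\big\{E(\Omega_tR_{t+1}\beta Y):\ \beta(H_t,C_{t+1})\ge1,\ E(R_{t+1}\beta\mid A_t,H_t)=1\big\}.
\]

*Suppose the true visit probability is bounded away from zero and one. Among models in which it is bounded away from zero, \(\theta\) is identified if and only if \(E(\Omega_tY\mid R_{t+1}=1,H_t,C_{t+1})\) is a limit, in \(L^1\) given \(R_{t+1}=1\), of functions \(E\{\lambda(A_t,H_t)\mid R_{t+1}=1,H_t,C_{t+1}\}\) with \(\lambda\) bounded.*

This is the analogue of Theorem 1 of W. Li et al. (2023). Later records do not help here, because the model places no restriction on how a visit affects them. The full-history model does place one.

## 4 Causal effects under full-history adjustment

The policy now assigns \(d_s(A_s,F_s)\) at a visit. At a missed visit it draws treatment from a known kernel \(g_s^0(\cdot\mid F_s)\), using independent randomization. Let \(g_s\) and \(g_s^d\) be the laws of \(A_s\) and \(d_s(A_s,F_s)\) given \(J_s=1\) and \(F_s\).

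### 4.1 Identification assumptions

**Assumption 1 (Full-history causal model).**

(a) For \(s\le\tau\), \((U_{R,s},U_{A,s})\) is independent of the errors with later time index, given \(F_s\).

(b) No structural function at time \(s\) depends on \(\bar R_{s-1}\).

(c) If \(R_s=0\), then \(A_s=\alpha_s(X_s)\) for a known rule \(\alpha_s\).

These are Assumptions 8–10 of Díaz (2026), imposed over the whole follow-up, as they are when he estimates the curve of means.

**Assumption 2 (Visit model).** For \(s\ge2\), \(\pi_s=\Pr(R_s=1\mid F_s)\) is positive and depends on \(F_s\) only through a specified function \(V_s\) of \(F_s\).

The choice \(V_s=F_s\) imposes no exclusion restriction. The choice \(V_s=(F_{s-1},C_s)\) is the shadow restriction of Díaz (2026) with full memory.

For his model with memory \(k\), let \(F_s^{(k)}\) be the part of \(F_s\) from \(C_{\max(1,s-k+1)}\) onward. That model takes \(V_s=(F_{s-1}^{(k)},C_s)\). It also lets the law of \(C_s\) depend only on \((F^{(k)}_{s-1},A_{s-1})\), and \(g_s\) only on \(F_s^{(k)}\).

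Let \(I_s=1\{A_s=\alpha_s(X_s)\}\) and \(\rho_s=P(I_s=1\mid J_s=1,F_s)\), with \(I_{\tau+1}=\rho_{\tau+1}=1\).

**Assumption 3 (Overlap).** Almost surely on \(\{J_s=1\}\):

(a) for \(s\le t\), \(g_s^d\) and (when \(s\ge2\)) \(g_s^0\) have densities \(\omega_s^d\) and \(\omega_s^0\) with respect to \(g_s\);

(b) for \(s\ge2\), \(\rho_s>0\).

Both parts are properties of \(P\). Part (a) is the usual support condition. Part (b) is not in Díaz (2026). It says that a visit can end without a change of treatment. We explain after Theorem 2 what remains true without it.

### 4.2 Identification

Take two patients with the same full history. One misses the visit, and the other attends and leaves with treatment unchanged. Under Assumption 1 their later records have the same law. The records of patients who missed the visit therefore follow a mixture of observable laws, and the mixing distribution is that of the unrecorded \(C_s\).

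For a function \(\lambda(X_s,W_s)\), define

\[
K_s\lambda=E(\lambda\mid J_s=1,I_s=1,F_s),\qquad T_s^\star\lambda=E(K_s\lambda\mid J_s=1,V_s).
\]

For \(2\le s\le\tau+1\), let \(\mathcal B_s\) be the set of nonnegative functions \(b_s(V_s)\) that solve the *bridge equation*

\[
E\{J_{s-1}(1-R_s)\lambda\}=E(J_s\,b_s\,K_s\lambda)\quad\text{for every bounded }\lambda(X_s,W_s).\tag{1}
\]

Equivalently,

\[
E(e_s\mid J_{s-1}=1,X_s,W_s)=0,\qquad e_s=1-R_s-R_sI_sb_s/\rho_s.\tag{2}
\]

If \(\lambda\) is restricted to be free of \(W_s\), (1) becomes the full-memory bridge equation of Díaz (2026), with \(\beta_{s-1}=1+b_s\).

Put \(\mathcal B=\mathcal B_2\times\dots\times\mathcal B_{\tau+1}\). Terms multiplied by \(b_1\) are zero, and \(\Omega_0^b=1\). Define

\[
\Omega_s^b=J_s\prod_{j\le s}(\omega_j^d+b_j\omega_j^0),\qquad
\Theta(b)=E\{\Omega_t^bR_{t+1}(1+b_{t+1})Y\}.\tag{3}
\]

Both \(\mathcal B\) and \(\Theta\) are determined by \(P\).

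**Theorem 1 (Sharp identified set).** *Let \(P\) satisfy Assumption 3 and be generated by a model satisfying Assumptions 1 and 2. A sequence \(b\) equals the odds \(\{(1-\pi_s)/\pi_s\}_{s\ge2}\) of some such model generating \(P\) if and only if \(b\in\mathcal B\). In that model \(\theta=\Theta(b)\). The identified set is therefore \(\Theta(\mathcal B)\), and it is an interval.*

A pattern with several missed visits gives an equation involving products of the odds. The theorem shows that all such equations follow from (1), and that solutions at different times can be combined freely. Theorems 1 and 2 are unchanged if memory \(k\) is imposed, because the models constructed in the proof inherit it.

To decide when the interval is a point, we use the recursion of Díaz (2026). For bounded \(b\), set \(Z_{t+1}^b=R_{t+1}(1+b_{t+1})Y\) and \(\nu_{t+1}^b=Y\). For \(s=t,\dots,1\), set

\[
\begin{aligned}
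m_s^b(A_s,F_s)&=E(Z_{s+1}^b\mid J_s=1,A_s,F_s),\qquad
\nu_s^b=\int m_s^b(a,F_s)\,g_s^0(da\mid F_s),\\
Z_s^b&=R_s\big[m_s^b\{d_s(A_s,F_s),F_s\}+b_s\nu_s^b\big].
\end{aligned}\tag{4}
\]

Write \(\langle u,v\rangle_s=E(J_suv)\) and \(\|u\|_s^2=\langle u,u\rangle_s\). We need three further objects:

- \(\mathcal R_s\) is the closure of \(\{T_s^\star\lambda:\lambda\text{ bounded}\}\) in the norm \(E(J_s|\cdot|)\).
- \(\mathcal N_s\) is the set of bounded \(h(V_s)\) with \(\langle h,T_s^\star\lambda\rangle_s=0\) for all bounded \(\lambda\).
- \(G_s\) is the essential union of the sets \(\{h\ne0\}\), \(h\in\mathcal N_s\). It is the region where the odds are undetermined.

The loadings are

\[
\phi_s^b=E(\Omega_{s-1}^b\nu_s^b\mid J_s=1,V_s),\qquad
\chi_s^b=E(1_{G_{s-1}}\Omega_{s-2}^b\,\omega_{s-1}^0\nu_s^b\mid J_s=1,V_s).
\]

**Theorem 2 (Necessary and sufficient condition).** *In the setting of Theorem 1, suppose the true \(\pi_s\), \(s\ge2\), are bounded away from zero and one. The following are equivalent.*

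*(i) \(\theta\) is identified among models whose visit probabilities are bounded away from zero.*

*(ii) \(\phi_s^b\in\mathcal R_s\) for all bounded \(b\in\mathcal B\) and all \(2\le s\le t+1\).*

*Suppose also that \(F_{s-1}\) is a function of \(V_s\) for all \(s\), and fix any one \(b\in\mathcal B\) bounded away from zero and infinity. Then (i) and (ii) are equivalent to*

*(iii) \(\phi_s^b\in\mathcal R_s\) for \(2\le s\le t+1\), and \(\chi_s^b\in\mathcal R_s\) for \(3\le s\le t+1\).*

With full memory, the range condition of Díaz (2026, Assumption 15) requires \(\phi_s^b=T_s^\star\lambda\) exactly, with \(\lambda\) free of \(W_s\), for a larger family of bridges. It therefore implies (ii).

Assumption 3(b) is not needed to recover his conclusion. At any time where it fails, take \(W_s\) empty and \(K_s\lambda=\lambda\). The proofs then still show that the identified set lies in \(\Theta(\mathcal B)\) and that (ii) implies (i).

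We next measure the gap between the two conditions. Let every \(C_s\) take \(n_C\ge2\) values and every \(A_s\), \(s\le\tau\), take \(n_A\) values. Fix a memory \(k\in\{1,2,\dots,\infty\}\). The *shadow version* of the model has \(V_s=(F_{s-1}^{(k)},C_s)\), and the *unrestricted version* has \(V_s=(F_{s-1}^{(k)},A_{s-1},C_s)\). Parametrize each version by its strictly positive covariate, visit and treatment probabilities.

**Theorem 3 (Generic identification).** *Fix a policy and a nonconstant \(y\). The following hold for Lebesgue-almost every parameter value.*

*(a) In both versions, \(\mathcal B_2,\dots,\mathcal B_\tau\) are singletons. Hence \(\theta_{t+1}\) is identified for every \(t<\tau\).*

*(b) The last mean \(\theta_{\tau+1}\) is identified in the shadow version if and only if \(n_C\le n_A\). It is not identified in the unrestricted version.*

*(c) In the shadow version with \(n_C>n_A\), Assumption 15 of Díaz (2026) fails for every \(t\le\tau\).*

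Thus one further period of follow-up replaces the exclusion restriction on treatment, however many covariate levels there are. The same gap occurs for continuous covariates.

**Example 1 (Continuous covariates).** Let \(C_{s+1}=\mu_s(X_s,C_s,A_s)+\text{noise}\) in \(\mathbb R^p\), with independent nondegenerate Gaussian noise. Suppose that \(c\mapsto\mu_s\{x,c,\alpha_s(x)\}\) is one-to-one and that \(\pi_{s+1}\) is free of \(C_s\). The analyst need not know these facts.

Then \(\mathcal B_s\) is a singleton for \(s\le\tau\). To see this, fix \(x\) and two solutions \(b_s,b_s'\). Push the finite signed measure \((b_s-b_s')P(R_s=1,C_s\in dc\mid J_{s-1}=1,X_s=x)\) forward through that map. By (1) on \(\{R_{s+1}=1\}\), and because \(\pi_{s+1}>0\), its convolution with the noise is zero. Fourier uniqueness and injectivity give \(b_s=b_s'\).

In contrast, with finitely many treatments the full-memory range condition of Díaz (2026) forces \(y\) to agree almost everywhere with a continuous ratio of finite combinations of Gaussian densities. It fails for a threshold outcome, such as blood pressure above 140.

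### 4.3 Semiparametric estimation theory

Fix a model satisfying Assumptions 1–3, with odds \(b\). From now on the \(\pi_s\) are bounded away from zero and one, the \(\rho_s\) are bounded away from zero, and the density ratios are bounded. We drop the superscript \(b\) and set \(\phi_s=0\) for \(s>t+1\). The kernel \(g_s\) and the law \(p_s\) of \(C_s\) given \(X_s\) are unrestricted.

Consider submodels that multiply \(p_s\), \(g_s\) and \(b_s\) by \(1+\varepsilon u_s(F_s)\), \(1+\varepsilon v_s(A_s,F_s)\) and \(1+\varepsilon h_s(V_s)\). All three functions are bounded, \(h_1=0\), and \(\int u_s\,dp_s=\int v_s\,dg_s=0\). The full-data score is

\[
S=\sum_s\{u_s+(\pi_s-R_s)h_s+R_sv_s\}.\tag{5}
\]

The tangent space is the closure of the functions \(E(S\mid O)\). A gradient is a mean-zero \(D\in L^2(P)\) with \(d\theta/d\varepsilon|_{0}=E(DS)\) for every submodel. The influence function of a regular asymptotically linear estimator is a gradient. The smallest variance of a gradient is a lower bound for the asymptotic variance of regular estimators (van der Vaart, 1998, Section 25.3).

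Let \(\Lambda_s\) be the Hilbert space of functions \(\lambda_s(X_s,W_s)\) with squared norm \(E\{J_{s-1}(1-R_s)\lambda_s^2\}\), and let \(\Lambda=\bigoplus_{s=2}^{\tau+1}\Lambda_s\). Define

\[
D^{\rm seq}=Z_1-\theta+\sum_{s=1}^t\Omega_s(Z_{s+1}-m_s),
\]

\[
\xi_s(\lambda_s)=J_{s-1}(1-R_s)\lambda_s-J_sb_s\Big\{\kappa_s+\frac{I_s}{\rho_s}(\lambda_s-\kappa_s)\Big\},\qquad \kappa_s=K_s\lambda_s.
\]

Write \(\Xi\lambda=\sum_s\xi_s(\lambda_s)\), \(T^\star\lambda=(T_s^\star\lambda_s)_s\) and \(\phi=(\phi_s)_s\).

**Theorem 4 (Tangent space and efficient influence function).**

*(a) The orthogonal complement of the tangent space among mean-zero functions is \(\{\Xi\lambda:\lambda\in\Lambda,\ T^\star\lambda=0\}\).*

*(b) The gradients are exactly the functions \(D^{\rm seq}+\Xi\lambda\) with \(\lambda\in\Lambda\) and \(T^\star\lambda=\phi\). In particular, a gradient exists if and only if this equation has a solution.*

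*(c) The operator \(\Sigma=\Xi^*\Xi\) is bounded and has a bounded inverse. Suppose a gradient exists. Put \(\lambda^\circ=-\Sigma^{-1}\Xi^*D^{\rm seq}\), and let \(\gamma\) be the minimum-norm solution of \(T^\star\Sigma^{-1/2}\gamma=\phi-T^\star\lambda^\circ\). The efficient influence function and its variance are*

\[
D^{\rm eff}=D^{\rm seq}+\Xi(\lambda^\circ+\Sigma^{-1/2}\gamma),\qquad
E\{(D^{\rm eff})^2\}=E\{(D^{\rm seq}+\Xi\lambda^\circ)^2\}+\|\gamma\|^2.
\]

The first term of the variance is the bound when the visit probabilities are known. The second is the cost of learning them. Ai and Chen (2012) obtain bounds of this form for sequential moment restrictions. Here the conditioning sets in (2) are not nested, and the \(\xi_s\) are in general correlated across times.

The full-memory gradient of Díaz (2026) is the case of (b) in which no \(\lambda_s\) depends on \(W_s\) and \(\lambda_s=0\) for \(s>t+1\).

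**Example 2 (Small treatment effects).** Take the shadow version with \(\tau=2\), \(t=1\), constant \(C_1\) and otherwise binary variables. Treatments at visits are fair coins, \(\alpha_2=A_1\), and \(\pi_2=\pi_3=1/2\). Let \(\Pr(C_2=1\mid A_1)=1/2+\delta A_1\) with \(0\le\delta\le1/4\), and let \(C_3=C_2\) with probability \(3/4\) whatever the past. The policy sets \(A_1=1\), and \(Y=C_2\). Then \(\phi_2=E(2A_1C_2\mid C_2)\).

A solution \(\lambda_2(A_1)\) of \(T_2^\star\lambda_2=\phi_2\) must satisfy

\[
\tfrac12\lambda_2(0)+(\tfrac12-\delta)\lambda_2(1)=0,\qquad
\tfrac12\lambda_2(0)+(\tfrac12+\delta)\lambda_2(1)=1+2\delta.
\]

There is none at \(\delta=0\). For \(\delta>0\), the resulting gradient equals \((1-4\delta^2)/(2\delta)\) on \(\{A_1=1,R_2=0\}\). Its variance is therefore at least \((1-4\delta^2)^2/(16\delta^2)\).

The choice \(\lambda_2=A_1(8\cdot1\{L_3=1\}-1)\) has \(K_2\lambda_2=2A_1C_2\). It gives a gradient bounded by 17 for all \(\delta\), including \(\delta=0\). The variance of the earlier gradient thus exceeds the efficiency bound by an unbounded factor as the treatment effect vanishes.

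### 4.4 Estimators

Let \(\hat\psi\) be \(\theta+D^{\rm seq}+\Xi\lambda\) evaluated at working functions \(\hat b,\hat\omega^d,\hat\omega^0,\hat m,\hat\lambda,\hat\kappa,\hat\rho\). The term \(\theta\) cancels, so \(\hat\psi\) can be computed from the data. Put \(\Delta_s=\hat b_s-b_s\).

**Proposition 2 (Second-order remainder).** *Suppose \(\hat b,\hat\omega^d,\hat\omega^0,\hat m\) and \(1/\hat\rho\) are uniformly bounded, and \(\hat\lambda,\hat\kappa\) are square-integrable. Then, with the \(\omega_1^0\) term omitted,*

\[
\begin{aligned}
|E\hat\psi-\theta|\lesssim{}&\sum_{s\le t}\big(\|\hat\omega_s^d-\omega_s^d\|_s+\|\hat\omega_s^0-\omega_s^0\|_s\big)\|\hat m_s-m_s^{\hat b}\|_s
+\sum_{2\le r<s\le t+1}\|\Delta_r\|_r\|\Delta_s\|_s\\
&+\sum_{s=2}^{\tau+1}\Big(\|\Delta_s\|_s\|T_s^\star\hat\lambda_s-\phi_s\|_s+\|\hat\rho_s-\rho_s\|_s\|\hat\kappa_s-K_s\hat\lambda_s\|_s\Big).
\end{aligned}
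\]

Split \(n\) independent observations into a fixed number of folds of nearly equal size. Let \(\hat\theta\) be the average of \(\hat\psi(O_i)\), with the working functions fitted outside the fold of \(O_i\) (Chernozhukov et al., 2018).

Suppose that in each fold the bound above is \(o_P(n^{-1/2})\) and \(\|\hat\psi-\theta-D^{\rm eff}\|_{L^2(P)}=o_P(1)\). Chebyshev's inequality, applied conditionally on each training sample, gives

\[
\hat\theta-\theta=\frac1n\sum_{i=1}^nD^{\rm eff}(O_i)+o_P(n^{-1/2}).\tag{6}
\]

## 5 Nuisance-function estimation

Equation (2) is a conditional moment restriction, so the learners reviewed by Díaz (2026) apply to it. The additional nuisances \(\rho_s\) and \(\kappa_s\) are ordinary regressions.

With finite state spaces, the conditions for (6) can be verified. In each training sample, replace \(P\) by the empirical law and proceed as follows.

1. Solve (1) by least squares, with \(\lambda\) ranging over cell indicators.
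2. Compute the density ratios, \(\rho_s\), \(K_s\), the recursion (4) and the loadings.
3. Minimize the second moment of \(D^{\rm seq}+\Xi\lambda\) subject to \(T^\star\lambda=\phi\).

For \(t<\tau\), omit \(b_{\tau+1}\) and \(\lambda_{\tau+1}\) unless the model is the shadow version with \(n_A>n_C\).

**Corollary 1 (Efficient estimation).** *In either version of Theorem 3 with \(k=\infty\), and for almost every parameter value, this estimator satisfies (6) for every \(t<\tau\).*

## 6 Conclusion

The assumptions that permit adjustment for the full latent history also make each patient's later record a shadow variable. When a visit can leave treatment unchanged, equation (1) contains everything the observed law says about the visit probabilities. It determines the identified set, the exact condition for point identification and the efficiency bound.

Some questions remain. We have not proved sharpness without Assumption 3(b). Theorem 4 concerns full-history adjustment and does not exploit finite memory of the covariate and treatment kernels, which could lower the bound. For continuous covariates, the rate conditions behind (6) are assumed and not derived.

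## A Proofs for observed-history adjustment

### A.1 Proof of Proposition 1

In any compatible model, the inverse visit probability \(\beta\) satisfies the two constraints, and \(\theta=E(\Omega_tR_{t+1}\beta Y)\).

Conversely, take any \(\beta\) satisfying the constraints. Keep the law of \(C_1\) and the treatment equations of the true model. Using independent errors, draw \((C_{s+1},R_{s+1})\) for \(s\ne t\) from its true conditional law given \((H_s,A_s)\). Draw \(C_{t+1}\) from the probability kernel

\[
\beta(H_t,c)\,P(R_{t+1}=1,C_{t+1}\in dc\mid H_t,A_t),
\]

and set \(R_{t+1}=1\) with probability \(1/\beta\). Every conditional law of \(L_{s+1}\) given \((H_s,A_s)\) is unchanged. So this model generates \(P\), and its target is \(E(\Omega_tR_{t+1}\beta Y)\).

For the second claim, call a bounded \(h(H_t,C_{t+1})\) null if \(E(R_{t+1}h\mid A_t,H_t)=0\). Bounded solutions differ by null functions, and a small multiple of any null function can be added to the true \(\beta\). So identification holds if and only if \(E(R_{t+1}\Omega_tYh)=0\) for all null \(h\). The null functions form the annihilator in \(L^\infty\) of the stated subspace of \(L^1\). The Hahn–Banach theorem gives the claim. ∎

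## B Proofs for full-history adjustment

### B.1 Auxiliary results

The next lemma restates, in weighted form, facts shown by Díaz (2026). We include a proof.

**Lemma 1.** *Under Assumptions 1, 2 and 3(a), the process \((C_s,R_s,A_s)_s\) is generated sequentially by the kernels \(p_s(\cdot\mid X_s)\), \(\pi_s\), and \(R_sg_s+(1-R_s)\delta_{\alpha_s}\). Moreover \(\theta=\Theta(b)\) for \(b_s=(1-\pi_s)/\pi_s\).*

*Proof.* Let \(U_s=(U_{R,s},U_{A,s})\), and let \(U_{>s}\) collect the later errors. We show by induction that \(\bar R_{s-1}\) is independent of \((U_s,U_{>s})\) given \(F_s\). This is trivial for \(s=1\).

If it holds at \(s\le\tau\), Assumption 1(a) gives that

\[
\bar R_{s-1},\ U_s,\ U_{>s}\ \text{ are mutually independent given }F_s.\tag{7}
\]

Since \((R_s,A_s)\) is a function of \((F_s,U_s)\), \(\bar R_s\) is independent of \(U_{>s}\) given \(X_{s+1}\). Since \(C_{s+1}\) is a function of \((X_{s+1},U_{>s})\), the claim follows at \(s+1\). We also obtain that \(C_{s+1}\) is independent of \(\bar R_s\) given \(X_{s+1}\), and that \((R_s,A_s)\) is independent of \(\bar R_{s-1}\) given \(F_s\). This is the stated factorization.

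Mark variables under the policy by a superscript \(d\). We claim that, for bounded \(\varphi\) and \(s\le t+1\),

\[
E\varphi(F_s^d,U_s,U_{>s})=E\{\Omega_{s-1}^b\varphi(F_s,U_s,U_{>s})\}.
\]

This is trivial for \(s=1\). If it holds at \(s\le t\), then (7) gives

\[
E\varphi(F_s^d,A_s^d,U_{>s})=E\Big[\Omega_{s-1}^b\int\varphi(F_s,a,U_{>s})\{\pi_sg_s^d+(1-\pi_s)g_s^0\}(da\mid F_s)\Big].
\]

The kernel in braces is \(\pi_s(\omega_s^d+b_s\omega_s^0)g_s\). By (7) again, the right side equals \(E\{\Omega_s^b\varphi(F_s,A_s,U_{>s})\}\). Applying the structural equation for \(C_{s+1}\) gives the claim at \(s+1\). Finally,

\[
\theta=E(\Omega_t^bY)=E(\Omega_t^bR_{t+1}Y/\pi_{t+1})=\Theta(b).\qquad∎
\]

The factorization has the following consequence.

**(F)** Given \((\bar R_s,F_s,A_s)\), the law of all later variables does not depend on \(\bar R_s\).

For bounded \(b\), the definitions of the density ratios and of \(m_s^b\) give

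\[
E(\Omega_{s-1}^bZ_s^b)=E(\Omega_s^bm_s^b)=E(\Omega_s^bZ_{s+1}^b).
\]

Hence \(\Theta(b)=E(\Omega_{s-1}^bZ_s^b)\) for every \(s\le t+1\). Here \(\Omega_{s-1}^b\) involves only coordinates of \(b\) before \(s\), and \(m_s^b,\nu_s^b\) only coordinates after \(s\). So \(\phi_s^b\) does not depend on \(b_s\). If a bounded \(b'\) differs from \(b\) only at \(s\), then

\[
\Theta(b')-\Theta(b)=\langle\phi_s^b,\,b_s'-b_s\rangle_s.\tag{8}
\]

### B.2 Proof of Theorem 1

*Necessity.* Take any compatible model. Since \(\pi_s\rho_s>0\), the laws of \(F_s\) on \(\{J_{s-1}=1\}\) and on \(\{J_s=1,I_s=1\}\) have the same null sets. By (F) and Assumption 1(c),

\[
E\{J_{s-1}(1-R_s)\lambda\}=E\{J_{s-1}(1-\pi_s)K_s\lambda\}=E\Big(J_s\frac{1-\pi_s}{\pi_s}K_s\lambda\Big).
\]

So its odds lie in \(\mathcal B\), and Lemma 1 gives its target.

*Sufficiency.* Let \(b\in\mathcal B\), and put

\[
q_s(dc\mid x)=P(R_s=1,C_s\in dc\mid J_{s-1}=1,X_s=x).
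\]

Let \(\Gamma_s(\cdot\mid x)\) be the law under \(P\) of \((L_s,A_s,W_s)\) given \(J_{s-1}=1\) and \(X_s=x\), with \(\Gamma_{\tau+2}\) trivial. Below, "almost every \(x\)" refers to the law of \(X_s\) on \(\{J_{s-1}=1\}\). Equation (1) says that, for almost every \(x\),

\[
P(R_s=0,W_s\in dw\mid J_{s-1}=1,X_s=x)=\int b_s\,\Gamma_{s+1}\{dw\mid x,c,\alpha_s(x)\}\,q_s(dc\mid x).\tag{9}
\]

Comparing total masses shows that \(p_s^b=(1+b_s)q_s\) is a probability kernel, after modification on a null set.

Using independent uniform errors, build a structural model with covariate kernels \(p_s^b\) and visit probabilities \(1/(1+b_s)\). Treatment follows \(g_s\) at a visit and equals \(\alpha_s\) otherwise. This model satisfies Assumptions 1 and 2. If the true model has memory \(k\), so do \(q_s\), \(p_s^b\) and \(g_s\).

Let \(\Gamma_s^b(\cdot\mid x)\) be the law of \((L_s,A_s,W_s)\) when the new model is started from \(X_s=x\). We show by backward induction that \(\Gamma_s^b=\Gamma_s\) for almost every \(x\). This is trivial at \(\tau+2\).

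Assume it at \(s+1\). For almost every \(x\), the kernels \(\Gamma_{s+1}^b\) and \(\Gamma_{s+1}\) then agree at \((x,c,a)\) for \(q_s(dc\mid x)g_s(da\mid x,c)\)-almost every \((c,a)\). There are two cases.

- On \(\{R_s=1\}\), \(\Gamma_s^b\) equals \(q_s(dc\mid x)\,g_s(da\mid x,c)\,\Gamma_{s+1}^b(dw\mid x,c,a)\). This is the corresponding part of \(\Gamma_s\).
- On \(\{R_s=0\}\), the treatment is \(\alpha_s(x)\) under both laws. The new model gives \(W_s\) the measure on the right of (9), with \(\Gamma_{s+1}^b\) in place of \(\Gamma_{s+1}\). Because \(g_s\) has an atom at \(\alpha_s(x)\), the two kernels agree at \((x,c,\alpha_s(x))\) for \(q_s\)-almost every \(c\). Equation (9) therefore gives equality.

At \(s=1\) only the first case occurs, and we conclude that the new model generates \(P\).

*Interval.* The set \(\mathcal B\) is convex. Along the segment from \(b\) to \(b'\), expanding (3) writes \(\Theta\) as a combination, with polynomial weights, of its values at sequences that take each coordinate from \(b\) or \(b'\). These sequences lie in \(\mathcal B\), so the values are finite. Thus \(\Theta\) is continuous on segments, and \(\Theta(\mathcal B)\) is an interval. ∎

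### B.3 Proof of Theorem 2

By Theorem 1, (i) says that \(\Theta\) is constant on the bounded elements of \(\mathcal B\). Two bounded elements of \(\mathcal B_s\) differ by an element of \(\mathcal N_s\), and adding an element of \(\mathcal N_s\) preserves (1). By the Hahn–Banach theorem, an integrable \(\varphi(V_s)\) lies in \(\mathcal R_s\) if and only if \(\langle\varphi,h\rangle_s=0\) for all \(h\in\mathcal N_s\).

*(ii) implies (i).* Move between two bounded elements of \(\mathcal B\) one coordinate at a time. Every increment (8) is zero.

*(i) implies (ii).* Fix \(b\), \(s\) and \(h\in\mathcal N_s\). Replace \(b_s\) by the true odds, which leaves \(\phi_s^b\) unchanged. The true odds are bounded away from zero, so adding \(\delta h\) stays in \(\mathcal B_s\) for small \(\delta\). Then (8) gives \(\langle\phi_s^b,h\rangle_s=0\).

Now let \(F_{s-1}\) be a function of \(V_s\). For bounded \(f(F_{s-1})\) we have \(T_s^\star(f\lambda)=fT_s^\star\lambda\). So \(\mathcal R_s\) is closed under multiplication by such \(f\).

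*(ii) implies (iii).* Let \(h\in\mathcal N_{s-1}\). Adding a small multiple \(\delta h\) to \(b_{s-1}\) changes \(\phi_s^b\) by \(\delta h\chi_s^b\). Hence \(h\chi_s^b\in\mathcal R_s\). Multiply by \(1\{|h|>1/j\}/h\) and let \(j\to\infty\) to get \(1\{h\ne0\}\chi_s^b\in\mathcal R_s\). Up to a null set, \(G_{s-1}\) is a countable union of sets \(\{h\ne0\}\). Making these disjoint and using dominated convergence gives \(\chi_s^b\in\mathcal R_s\).

*(iii) implies (i).* Move from \(b\) to a bounded \(b'\in\mathcal B\) by changing the coordinates in increasing order of \(s\). The loading in (8) is \(\phi_2^b\) at \(s=2\). For \(s\ge3\) it is

\[
\frac{\Omega_{s-2}^{b'}}{\Omega_{s-2}^b}\big\{\phi_s^b+(b_{s-1}'-b_{s-1})\chi_s^b\big\},
\]

with \(0/0=0\). The ratio is a bounded function of \(F_{s-1}\), since its \(j\)th factor is at most \(\max(1,b_j'/b_j)\). So every loading lies in \(\mathcal R_s\), and every increment is zero. ∎

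### B.4 Proof of Theorem 3

We use repeatedly that a nonzero polynomial vanishes only on a Lebesgue-null set. Note that \(q_s=\pi_sp_s\).

*Part (a).* Fix \(2\le s\le\tau\) and \(x\). Consider the square matrix \(Q(c,c')=q_{s+1}\{c'\mid x,c,\alpha_s(x)\}\). Its determinant is a polynomial in the parameters. It equals \(2^{-n_C}\) at the boundary point where \(C_{s+1}=C_s\) and \(\pi_{s+1}=1/2\). So \(Q\) is almost everywhere invertible. By (9),

\[
P(R_s=0,L_{s+1}=c'\mid J_{s-1}=1,X_s=x)=\sum_cb_s\,q_s(c\mid x)\,Q(c,c').
\]

Since \(q_s>0\), this determines \(b_s\).

*The positive case of (b).* In the shadow version with \(n_C\le n_A\), fix a value \(f\) of \(F_\tau^{(k)}\). The matrix \(q_{\tau+1}(c\mid f,a)\) has rank \(n_C\) when distinct treatments lead deterministically to all the values of \(C_{\tau+1}\). It therefore has that rank almost everywhere, and (9) determines \(b_{\tau+1}\).

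*The remaining claims.* Fix \(t\le\tau\), and take the shadow version with \(n_C>n_A\). The law of \((F_t^{(k)},A_t)\) under the policy depends only on the parameters up to time \(t\). Fix these parameters and a value \(f\) of positive probability under that law. Let \(r(a)\) be the conditional law of treatment at \(f\) under the policy. Put

\[
M(a,c)=p_{t+1}(c\mid f,a),\qquad z(c)=y(c)\sum_ar(a)M(a,c).
\]

We claim that, for almost every \(M\), the vector \(z\) is outside the row space of \(M\). It suffices to find one real matrix \(M\) with unit row sums whose rows, together with \(z\), are linearly independent.

Let \(u\) be the uniform probability vector. The vector \(yu\) is not a multiple of \(u\). Since \(n_A<n_C\), some subspace of dimension \(n_A\) contains \(u\) but not \(yu\). Choose \(n_A\) affinely independent vectors of unit sum in this subspace, and translate them so that their \(r\)-weighted average is \(u\). As rows of \(M\), they span the subspace and give \(z=yu\). This proves the claim.

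By Fubini's theorem, for almost every parameter value there is a vector \(\eta\) with \(M\eta=0\) and \(z^\top\eta\ne0\). Put \(h(f,c)=\eta(c)/\pi_{t+1}(f,c)\), and \(h=0\) at other histories. Then

\[
E(R_{t+1}h\mid\bar R_t,X_{t+1})=0,\qquad E(\Omega_tR_{t+1}hY)\ne0,\tag{10}
\]

where \(\Omega_t\) uses the true odds.

In the unrestricted version, \(h\) may depend on \(A_t\). The same argument, applied to a single row \((f,a)\) of positive probability under the policy, gives (10) for every \(n_C\ge2\).

For \(t=\tau\), (10) says that \(h\in\mathcal N_{\tau+1}\) and \(\langle\phi_{\tau+1},h\rangle_{\tau+1}\ne0\). Theorem 2 completes (b).

For (c), let \(J_t^{(k)}\) indicate visits at all the last \(k\) times up to \(t\). Assumption 15 of Díaz (2026), applied at its last index with the true bridges, supplies a function \(\lambda(A_t,F_t^{(k)})\) such that

\[
E(\Omega_tR_{t+1}hY)=E(J_t^{(k)}R_{t+1}h\lambda)\quad\text{for all }h(V_{t+1}).
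\]

For the \(h\) in (10), the right side is zero and the left side is not. ∎

### B.5 Proof of Proposition 2

Let \(\hat\psi^{\rm seq}=\hat Z_1+\sum_{s\le t}\hat\Omega_s(\hat Z_{s+1}-\hat m_s)\). We have

\[
EZ_1^{\hat b}=\Theta(\hat b),\qquad E\{\hat\Omega_s(Z_{s+1}^{\hat b}-m_s^{\hat b})\}=0,\qquad \hat Z_{t+1}=Z_{t+1}^{\hat b}.
\]

Subtracting these and using the true density ratios gives

\[
\begin{aligned}
E\hat\psi^{\rm seq}-\Theta(\hat b)
&=\sum_{s\le t}E\{\hat\Omega_{s-1}(\hat Z_s-Z_s^{\hat b})-\hat\Omega_s(\hat m_s-m_s^{\hat b})\}\\
&=\sum_{s\le t}E\big[\hat\Omega_{s-1}R_s\{\omega_s^d-\hat\omega_s^d+\hat b_s(\omega_s^0-\hat\omega_s^0)\}(\hat m_s-m_s^{\hat b})\big].
\end{aligned}\tag{11}
\]

Next expand the product in (3). By (8), \(\Theta(\hat b)-\theta-\sum_s\langle\phi_s,\Delta_s\rangle_s\) is a finite sum of expectations. Each contains two distinct factors \(\Delta_r,\Delta_s\), and its other factors are bounded.

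Finally, (1) and conditioning on \(F_s\) give

\[
E\hat\xi_s=-\langle\Delta_s,T_s^\star\hat\lambda_s\rangle_s+E\{J_s\hat b_s(1-\rho_s/\hat\rho_s)(K_s\hat\lambda_s-\hat\kappa_s)\}.
\]

Add the three expansions and apply the Cauchy–Schwarz inequality. ∎

### B.6 Proof of Theorem 4

**Part I: the derivative.** Let \(E_\varepsilon\) and \(\Theta_\varepsilon\) refer to a submodel, and let \(b_\varepsilon\) be its odds. Its density ratios, and its regressions (4) at the fixed \(b\), differ from those at \(\varepsilon=0\) by \(O(\varepsilon)\) uniformly. Apply (11) under the submodel, taking the functions at \(\varepsilon=0\) as working functions. This gives

\[
\Theta_\varepsilon(b)=\theta+E_\varepsilon D^{\rm seq}+O(\varepsilon^2)=\theta+\varepsilon E(D^{\rm seq}S)+O(\varepsilon^2).
\]

By (3) and (8), \(\Theta_\varepsilon(b_\varepsilon)-\Theta_\varepsilon(b)=\varepsilon\sum_s\langle\phi_s,b_sh_s\rangle_s+O(\varepsilon^2)\). Hence

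\[
d\theta/d\varepsilon|_0=E(D^{\rm seq}S)+\sum_s\langle\phi_s,b_sh_s\rangle_s.\tag{12}
\]

**Part II: the operator \(\Xi\).** By monotone convergence, (1) gives \(E\{J_sb_sK_s(\lambda_s^2)\}=\|\lambda_s\|^2\). Therefore \(T_s^\star\) is bounded, and

\[
E\{\xi_s(\lambda_s)^2\}\le\|\lambda_s\|^2+E\{J_sb_s^2K_s(\lambda_s^2)/\rho_s\}\lesssim\|\lambda_s\|^2.
\]

Consider the event that the first missed visit occurs at \(s\). On this event, \(O\) is a function of \((X_s,W_s)\), and

\[
\Xi\lambda=\lambda_s+\sum_{j<s}\xi_j(\lambda_j).\tag{13}
\]

Induction on \(s\) gives \(\|\lambda\|\lesssim\|\Xi\lambda\|_{L^2(P)}\). So \(\Sigma\) is bounded and has a bounded inverse.

For any \(D\in L^2(P)\), we can also solve (13) successively for \(\lambda_2,\lambda_3,\dots\) so that \(\Xi\lambda=D\) on each of these events. Thus

\[
D=\Xi\lambda+J_{\tau+1}\,\eta(F_{\tau+1})\tag{14}
\]

for some \(\lambda\in\Lambda\) and some function \(\eta\).

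**Part III: inner products with scores.** We show that

\[
E\xi_s(\lambda_s)=0,\qquad E\{\xi_s(\lambda_s)S\}=\langle T_s^\star\lambda_s,b_sh_s\rangle_s.\tag{15}
\]

With \(e_s\) as in (2),

\[
\xi_s(\lambda_s)=J_{s-1}(1-R_s/\pi_s)\kappa_s+J_{s-1}e_s(\lambda_s-\kappa_s).
\]

The terms of (5) are martingale differences for the sequence \(C_1,A_1,C_2,R_2,A_2,\dots\). The first summand of \(\xi_s\) is a martingale difference at the step \(R_s\). It has mean zero and is orthogonal to every term of \(S\) except \((\pi_s-R_s)h_s\). Its inner product with that term is

\[
E\{J_{s-1}(1-\pi_s)h_s\kappa_s\}=E(J_sb_sh_s\kappa_s)=\langle T_s^\star\lambda_s,b_sh_s\rangle_s.
\]

The second summand vanishes unless \(I_s=1\). By (F), it has mean zero given \((\bar R_s,F_s,A_s)\). So it is orthogonal to constants and to the terms of \(S\) up to time \(s\).

Let \(S_{>s}\) be the sum of the remaining terms, which does not involve \(\bar R_s\). By (F), on \(\{I_s=1\}\) the conditional mean of \((\lambda_s-\kappa_s)S_{>s}\) given \((\bar R_s,F_s,A_s)\) is a function of \(F_s\) alone. Also

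\[
E(e_s\mid J_{s-1}=1,F_s)=1-\pi_s-\pi_sb_s=0.
\]

So the second summand is orthogonal to \(S_{>s}\) as well. This proves (15).

**Part IV: completion.** Let \(D\in L^2(P)\) be orthogonal to constants and to all scores with \(h=0\). By (14) and (15), \(J_{\tau+1}\eta\) has the same property.

Any bounded \(f(F_{\tau+1})\) equals a constant plus \(\sum_s(u_s+v_s)\) for admissible \(u_s,v_s\). To see this, take successive differences of its conditional means under the kernels \(p_1,g_1,p_2,\dots,p_{\tau+1}\). On \(\{J_{\tau+1}=1\}\), that sum coincides with a score having \(h=0\). Hence \(E(J_{\tau+1}\eta f)=0\) for all bounded \(f\), and \(D=\Xi\lambda\).

By (15), and because \(b_s>0\), \(\Xi\lambda\) is orthogonal to all scores if and only if \(T^\star\lambda=0\). This proves (a).

If \(D\) is a gradient, (12) shows that \(D-D^{\rm seq}\) is orthogonal to constants and to scores with \(h=0\). So \(D=D^{\rm seq}+\Xi\lambda\) for some \(\lambda\). Comparing (12) with (15), such a function is a gradient if and only if \(T^\star\lambda=\phi\). This proves (b).

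Finally, \(D^{\rm seq}+\Xi\lambda^\circ\) is orthogonal to the range of \(\Xi\). Therefore

\[
E\{(D^{\rm seq}+\Xi\lambda)^2\}=E\{(D^{\rm seq}+\Xi\lambda^\circ)^2\}+\|\Sigma^{1/2}(\lambda-\lambda^\circ)\|^2.
\]

Minimizing over the closed affine set \(\{\lambda:T^\star\lambda=\phi\}\) proves (c). ∎

### B.7 Proof of Corollary 1

By Section B.4, for almost every parameter value the linear system (1) has full column rank for each \(s\le\tau\). Equivalently, \(T_s^\star\) is onto. The same holds at \(\tau+1\) in the shadow version with \(n_A>n_C\).

In the other cases \(T_{\tau+1}^\star\) is injective for almost every parameter value. In the unrestricted version it maps \(\lambda(X_{\tau+1})\) to itself. In the shadow version with \(n_A\le n_C\), the matrices \(q_{\tau+1}(c\mid f,a)\) have rank \(n_A\) almost everywhere. Since \(\phi_{\tau+1}=0\) for \(t<\tau\), every gradient then has \(\lambda_{\tau+1}=0\), and omitting it loses nothing.

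Step 1 is thus a least-squares problem of full column rank. Step 3 minimizes a strictly convex quadratic under linear constraints of full row rank. Both solutions are smooth functions of the cell frequencies near \(P\), and at \(P\) they give \(b\) and \(D^{\rm eff}\).

All working functions therefore have error \(O_P(n^{-1/2})\). The bound in Proposition 2 is \(O_P(n^{-1})\), and (6) follows. ∎
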